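# The cost of long-run coverage: a short proof of the phase transition in online conformal prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose prediction sets are issued one at a time, and their empirical coverage after $T$ rounds must lie within $\kappa T^{-\beta}$ of $1-\alpha$ on every data sequence. Gui, Barber and Ma (2026) determined what this requirement costs when the data are i.i.d. The minimax disagreement with an exactly calibrated oracle has order $T^{\max\{1/2,\beta\}}$, and truncated split conformal prediction attains it.

We give a shorter proof under the same assumptions. The upper and lower bounds on the cost of the constraint both come from expanding the square of the cumulative coverage deviation, and the upper bound is a single calculation for all $\beta$. For the cost of learning, we apply Ramsey's theorem to data points and read the hard distribution off one rectangle. The bounds hold at every horizon, the upper bound has the absolute constant $10$, and the argument extends to asymmetric constraints.

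## 1 Introduction

Consider a stream of feature–response pairs $Z_t=(X_t,Y_t)$ in an arbitrary measurable space $\mathcal Z=\mathcal X\times\mathcal Y$. An online algorithm $\mathcal C$ sees $Z_{<t}=(Z_1,\dots,Z_{t-1})$ and $X_t$, and returns a set $\mathcal C_t(X_t)\subseteq\mathcal Y$. Its error at round $t$ is
$$e_t=e_t(Z_1,\dots,Z_t)=\mathbf 1\{Y_t\notin\mathcal C_t(X_t)\}.$$
As in Gui, Barber and Ma (2026), henceforth GBM, algorithms are deterministic and each $e_t$ is product-measurable. We write $\mathcal A$ for the class of such algorithms. The target error rate is $\alpha\in(0,1)$, and it can be pursued in two senses.

### 1.1 I.i.d. data: coverage given the past

Under a law $\mathbb P$ for the stream, put
$$p_t=\mathbb P(e_t=1\mid Z_{<t}),\qquad \Delta_T(\mathcal C)=\sum_{t=1}^T\mathbb E|p_t-\alpha|.$$
Fix a measurable score $s:\mathcal Z\to\mathbb R$. When the data are i.i.d. and the score has no atoms, $\Delta_T=O(\sqrt T)$ for split conformal prediction,
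$$\mathcal C^{\rm CP}_t(x)=\Big\{y:\ 1+\sum_{r<t}\mathbf 1\{s(Z_r)\ge s(x,y)\}>\alpha t\Big\}.$$

### 1.2 Arbitrary data: coverage in the long run

With no model for the data, one can still control the cumulative deviation $S_t=\sum_{r\le t}(e_r-\alpha)$, where $S_0=0$. For $\beta\in[0,1]$ and $\kappa\ge1/2$, let $\mathcal A_{\beta,\kappa}$ consist of the algorithms for which
$$|S_t|\le w_t:=\kappa t^{1-\beta}\qquad\text{for all }t\ge1\text{ and all data sequences.}\tag{1}$$

### 1.3 The phase transition revisited

GBM proved that (1) is compatible with the $\sqrt T$ rate exactly when $\beta\le1/2$, and that the best rate is $T^\beta$ otherwise. Their proof compares each algorithm with a Bernoulli random walk, which is analyzed by different methods for wide and narrow constraints.

**Core idea.** We work with the algorithm's own deviation and use the identity
$$S_t^2-S_{t-1}^2=2S_{t-1}(e_t-\alpha)+(e_t-\alpha)^2.\tag{2}$$
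Each round adds an amount of order one through the last term. To respect a narrow constraint, the algorithm must cancel this growth through the cross term, whose conditional mean has size at most $2w_t|p_t-\alpha|$. Conversely, one correction at the boundary removes about $2w_t$. Both bounds therefore amount to a cost of order $1/w_t$ per round.

**Paper organization.** Section 2 states the results, Section 3 compares the two proofs, and Section 4 credits the techniques. Appendices A–C contain the complete proof. Appendix D extends it to asymmetric constraints.

## 2 Oracle disagreement under a coverage constraint

Let $\mathcal Q$ be the class of i.i.d. laws under which $s(Z_1)$ has no atoms, and assume it is nonempty. An *oracle* for $\mathbb P$ is an algorithm, allowed to depend on $\mathbb P$, with $p_t=\alpha$ almost surely for every $t$. Denote the set of oracles by $\mathcal O_\alpha(\mathbb P)$. For $\mathbb P\in\mathcal Q$ with score CDF $F$, one example is
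$$\mathcal C^{\rm pop}_t(x)=\{y:s(x,y)\le q\},\qquad q=\inf\{u:F(u)\ge1-\alpha\}.$$
The disagreement between two algorithms, and the risk of an algorithm, are
$$\ell_T(\mathcal C,\mathcal C')=\sum_{t=1}^T|e_t^{\mathcal C}-e_t^{\mathcal C'}|,\qquad R_T(\mathcal C)=\sup_{\mathbb P\in\mathcal Q}\ \inf_{\mathcal C^*\in\mathcal O_\alpha(\mathbb P)}\mathbb E\,\ell_T(\mathcal C,\mathcal C^*).$$
Applying Jensen's inequality given $Z_{<t}$ shows that
$$\Delta_T(\mathcal C)\le\mathbb E\,\ell_T(\mathcal C,\mathcal C^*)\qquad\text{for all }\mathcal C^*\in\mathcal O_\alpha(\mathbb P).\tag{3}$$

### 2.1 Hardness of matching an oracle

The two theorems in this section are Theorems 2.1 and 2.2 of GBM, stated here for every horizon and with constants that do not depend on $\beta$.

**Theorem 2.1.** *There is a constant $c_{\alpha,\kappa}>0$, depending only on $\alpha$ and $\kappa$, such that for all $\mathcal C\in\mathcal A_{\beta,\kappa}$ and $T\ge1$,*
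$$R_T(\mathcal C)\ge c_{\alpha,\kappa}\,T^{\max\{1/2,\beta\}}.$$

The $T^\beta$ part comes from (2). The $\sqrt T$ part is present even without a constraint, as the next lemma records. It too is due to GBM, and we prove it in Appendix C.

**Lemma 2.1 (Cost of learning).** *There is $c_\alpha>0$, depending only on $\alpha$, such that for all $T\ge1$:*

*(a) $\sup_{\mathbb P\in\mathcal Q}\Delta_T(\mathcal C)\ge c_\alpha\sqrt T$ for every $\mathcal C\in\mathcal A$;*

*(b) $\mathbb E\,\ell_T(\mathcal C^{\rm CP},\mathcal C^{\rm pop})\le3\sqrt T$ for every $\mathbb P\in\mathcal Q$.*

### 2.2 Truncation is minimax optimal

GBM truncate a baseline $\mathcal C^0$ by setting
$$(\Gamma\circ\mathcal C^0)_t(x)=\begin{cases}\mathcal Y,&S_{t-1}+1-\alpha>w_t,\\ \varnothing,&S_{t-1}-\alpha<-w_t,\\ \mathcal C^0_t(x),&\text{otherwise.}\end{cases}\tag{4}$$
Here $S_{t-1}$ is the deviation of the truncated algorithm, and the baseline is run on the whole stream.

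**Theorem 2.2.** *The algorithm $\Gamma\circ\mathcal C^{\rm CP}$ belongs to $\mathcal A_{\beta,\kappa}$, and for all $T\ge1$,*
$$R_T(\Gamma\circ\mathcal C^{\rm CP})\le10\,T^{\max\{1/2,\beta\}}.$$

Together, the theorems give the phase transition
$$\inf_{\mathcal C\in\mathcal A_{\beta,\kappa}}R_T(\mathcal C)\asymp T^{\max\{1/2,\beta\}}.$$

## 3 Comparing to the original proof

The proof in GBM's Appendices A–D, which also treats asymmetric constraints, uses twelve lemmas. The proof here uses four, and each of its three parts is shorter.

**The cost of the constraint.** GBM show that oracle errors are i.i.d., cut time into blocks of a tuned length, and apply a central limit estimate on each block. We sum (2) and take an expectation.

**The cost of truncation.** GBM first prove that truncation is Lipschitz in Hamming distance, which reduces the problem to Bernoulli input. They then use Hoeffding's inequality for wide boundaries, Doob's inequality for mixed ones, and a quadratic drift bound on dyadic blocks for narrow ones. We also use a square, but divide it by $w_t$ and apply it to the actual baseline. The result is one pathwise inequality, (6), which telescopes for every $\beta$. It replaces the stability lemma, both probability inequalities, the blocks and the case analysis.

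**The cost of learning.** We keep GBM's plan of reducing to rules based on ranks. Lemma C.1, which evaluates such rules, is their computation, and we include its proof. The simplification is in the reduction.

GBM bin the scores, approximate every error set by a union of rectangles, refine the bins, and choose cells at random so that the approximation holds on all tuples of cells. They then apply Ramsey's theorem to the cells. We apply Ramsey's theorem first, to individual points, where there is nothing to approximate. This leaves one set of positive measure, and any rectangle that it nearly fills gives a hard distribution. Their construction of a closest oracle is also unnecessary, since (3) suffices.

## 4 Related work

**Online and training-conditional coverage.** Long-run coverage on arbitrary sequences was studied by Gibbs and Candès (2021), and training-conditional bounds for split conformal prediction by Vovk (2012). The criterion $R_T$, the rule (4) and the minimax rate are due to GBM.

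In work concurrent with GBM, Liang, Ren and Chen (2026) find the same transition for a root mean squared criterion and attain it with a barrier algorithm. Their Theorem 3.1(i) is the counterpart of our bound (5) for that criterion. Their learning lower bound assumes that the sets are unions of boundedly many intervals, so it does not give Theorem 2.1. Liu (2026) studies the effect of a hard coverage constraint on set size.

**Quadratic potentials.** Bounding a reflected walk through the drift of its square is classical in queueing (Kingman, 1962; Eryilmaz and Srikant, 2012), and we claim no novelty for the device. Its closest use is GBM's Lemma C.5. Telescoping squares against monotone weights is familiar from online gradient descent (Zinkevich, 2003).

**Ramsey reductions.** Ramsey's theorem has long been used to make algorithms depend only on the order of their inputs (Moran, Snir and Manber, 1985). Statistical examples include Diakonikolas, Kane and Nikishkin (2015) and Correa et al. (2019). Our passage from the existence of a homogeneous tuple to a positive measure of them is the averaging idea known as supersaturation (Erdős and Simonovits, 1983).

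## 5 Discussion

The proof locates the transition at the point where two per-round costs cross: $t^{-1/2}$ for learning and $1/w_t$ for the constraint. Independence of the data is used only for the first. The bounds on the second, (5) and Lemma B.1, hold under any law of the stream, which may make them useful under distribution drift.

We have addressed the minimax theorem and its asymmetric form. GBM's results on adaptive conformal inference and relaxed oracles are separate, as are their lower bounds for a known law under wide constraints. We do not revisit these.

## Appendix A. Proof of the lower bound

*Proof of Theorem 2.1.* By (3) and Lemma 2.1(a), $R_T(\mathcal C)\ge c_\alpha\sqrt T$. This settles the case $\beta\le1/2$.

Let $\beta>1/2$, put $\nu=\min\{\alpha,1-\alpha\}$, and take any $\mathbb P\in\mathcal Q$. Sum (2) over $t\le T$ and take expectations. Since $|S_{t-1}|\le w_T$ and $(e_t-\alpha)^2\ge\nu^2$,
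$$w_T^2\ \ge\ \mathbb ES_T^2\ \ge\ 2\sum_{t=1}^T\mathbb E[S_{t-1}(p_t-\alpha)]+\nu^2T\ \ge\ \nu^2T-2w_T\Delta_T(\mathcal C).\tag{5}$$
With (3), this gives
$$R_T(\mathcal C)+\frac\kappa2T^{1-\beta}\ge\frac{\nu^2}{2\kappa}T^\beta.$$
Finally, $T^{1-\beta}\le\sqrt T\le R_T(\mathcal C)/c_\alpha$, so the left side is at most $\big(1+\frac{\kappa}{2c_\alpha}\big)R_T(\mathcal C)$. ∎

## Appendix B. Proof of the upper bound

One lemma controls how often truncation changes the baseline's error.

**Lemma B.1 (Cost of truncation).** *For every $\mathcal C^0\in\mathcal A$, we have $\Gamma\circ\mathcal C^0\in\mathcal A_{\beta,\kappa}$. Under any law of the data,*
$$\mathbb E\,\ell_T(\Gamma\circ\mathcal C^0,\mathcal C^0)\le\Delta_T(\mathcal C^0)+\sum_{t=1}^T\frac1{w_t}.$$

### B.1 Proof of Theorem 2.2

Put $\gamma=\max\{1/2,\beta\}$. Since $\kappa\ge1/2$, we have $\sum_{t\le T}1/w_t\le2\sum_{t\le T}t^{\gamma-1}\le4T^\gamma$. For any baseline $\mathcal C^0$ and oracle $\mathcal C^*$, the triangle inequality, Lemma B.1 and (3) give
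$$\mathbb E\,\ell_T(\Gamma\circ\mathcal C^0,\mathcal C^*)\le2\,\mathbb E\,\ell_T(\mathcal C^0,\mathcal C^*)+4T^\gamma.$$
For $\mathcal C^0=\mathcal C^{\rm CP}$ and $\mathcal C^*=\mathcal C^{\rm pop}$, Lemma 2.1(b) bounds the right side by $6\sqrt T+4T^\gamma\le10T^\gamma$. ∎

### B.2 Proof of Lemma B.1

Write $e_t^0$ for the baseline's error, $e_t$ for the truncated error, and $\delta_t=|e_t-e_t^0|$. Let $x_t=S_{t-1}+e_t^0-\alpha$ be the deviation that would result from following the baseline at round $t$.

**Step 1: describe one round.** Assume inductively that $S_{t-1}\in[-w_t,w_t]$. The two possible next values, $S_{t-1}-\alpha$ and $S_{t-1}+1-\alpha$, lie on either side of $S_{t-1}$ and are one unit apart. The interval has length at least one, so at most one of them is outside it. In that case (4) selects the other.

Thus $|S_t|\le w_t\le w_{t+1}$, which proves (1). Moreover, $S_t=x_t$ if $\delta_t=0$. If $\delta_t=1$, then $x_t$ is outside the interval, and $S_t$ is obtained by moving $x_t$ one unit toward it.

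**Step 2: expand the square.** If $\delta_t=1$, then $S_t^2=(|x_t|-1)^2\le x_t^2-2w_t+1$. Hence in every round
$$S_t^2\le x_t^2-2w_t\delta_t+1\le S_{t-1}^2+2S_{t-1}(e_t^0-\alpha)+2-2w_t\delta_t.$$
Equivalently,
$$\delta_t\le\frac{S_{t-1}^2-S_t^2}{2w_t}+\frac{S_{t-1}}{w_t}(e_t^0-\alpha)+\frac1{w_t}.\tag{6}$$
Sum over $t\le T$. The first terms have a nonpositive sum, because $S_0=0$ and $w_t$ is nondecreasing. The coefficient $S_{t-1}/w_t$ is a function of $Z_{<t}$ with values in $[-1,1]$, so the second terms have total expectation at most $\Delta_T(\mathcal C^0)$. ∎

## Appendix C. The cost of learning

For distinct real numbers $v_1,\dots,v_t$, let $\operatorname{ord}(v_1,\dots,v_t)$ be the permutation that sends $r$ to the rank of $v_r$, with rank $1$ for the smallest. A *rank rule* of length $t$ is a $\{0,1\}$-valued function on the permutations of $\{1,\dots,t\}$. Throughout, $V_1,V_2,\dots$ are i.i.d. uniform on $(0,1)$, $\pi_t=\operatorname{ord}(V_1,\dots,V_t)$, and $B_t\sim\operatorname{Binomial}(t,\alpha)$.

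The first lemma evaluates rank rules. The second says that every algorithm acts like a rank rule under a suitable law.

**Lemma C.1 (Rank rules).** *There is $c_\alpha>0$ such that for every $t\ge1$:*

*(a) for $k\in\{0,\dots,t\}$, $\ \mathbb E\big|\mathbf 1\{\pi_t(t)\le k\}-\mathbf 1\{V_t\le\alpha\}\big|=\mathbb E|B_t-k|/t$;*

*(b) for every rank rule $g$ of length $t$, $\ \mathbb E\big|\mathbb E[g(\pi_t)\mid V_{<t}]-\alpha\big|\ge c_\alpha/\sqrt t$.*

**Lemma C.2 (Reduction to ranks).** *Let $\mathcal C\in\mathcal A$ and let $m\ge T$ be an integer. There are rank rules $g_1,\dots,g_T$ and i.i.d. pairs $(V_t,Z_t)_{t\ge1}$ such that the law of $(Z_t)_{t\ge1}$ is in $\mathcal Q$ and*
$$\mathbb P\big(e_t\ne g_t(\pi_t)\big)\le T^2/m\qquad\text{for all }t\le T.$$

The variables $V_t$ in Lemma C.2 are auxiliary and need not be related to the scores.

### C.1 Proof of Lemma 2.1

**Part (a).** Take the pairs and rules from Lemma C.2, and put $q_t=\mathbb E[g_t(\pi_t)\mid V_{<t}]$. The pairs are independent, so $p_t$ and $q_t$ are also the conditional means of $e_t$ and $g_t(\pi_t)$ given all earlier pairs. Hence $\mathbb E|p_t-q_t|\le T^2/m$. By Lemma C.1(b),
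$$\sup_{\mathbb P\in\mathcal Q}\Delta_T(\mathcal C)\ge\sum_{t=1}^T\Big(\frac{c_\alpha}{\sqrt t}-\frac{T^2}m\Big)\ge c_\alpha\sqrt T-\frac{T^3}m.$$
This proves (a), since $m$ can be arbitrarily large.

**Part (b).** The variables $V_t=1-F(s(Z_t))$ are i.i.d. uniform. Almost surely, $\mathcal C^{\rm CP}$ errs exactly when $\pi_t(t)\le\lfloor\alpha t\rfloor$, and $\mathcal C^{\rm pop}$ errs exactly when $V_t\le\alpha$. By Lemma C.1(a) and $\operatorname{Var}B_t\le t/4$, their expected disagreement is
$$\sum_{t=1}^T\frac{\mathbb E|B_t-\lfloor\alpha t\rfloor|}{t}\le\sum_{t=1}^T\frac{\sqrt t/2+1}{t}\le\frac32\sum_{t=1}^T\frac1{\sqrt t}\le3\sqrt T.\qquad∎$$

### C.2 Proof of Lemma C.1

This argument follows GBM's Appendix D.

**Part (a).** Realize $B_t$ as the number of $V_1,\dots,V_t$ that are at most $\alpha$. These are the $B_t$ smallest values, and this set differs from the set of the $k$ smallest in $|B_t-k|$ elements. By exchangeability, $V_t$ is one of those elements with probability $\mathbb E|B_t-k|/t$.

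**Part (b).** The points $V_1,\dots,V_{t-1}$ cut $(0,1)$ into $t$ gaps. The vector of gap lengths is uniform on the simplex, hence exchangeable, and it is independent of $\pi_{t-1}$. Let $G_k$ be the total length of the first $k$ gaps.

The permutation $\pi_t$ is determined by $\pi_{t-1}$ and the index of the gap containing $V_t$. Thus $\mathbb E[g(\pi_t)\mid V_{<t}]$ is the total length of a set of gaps whose indices depend only on $\pi_{t-1}$. Given $\pi_{t-1}$, it therefore has the law of $G_k$ for some $k$.

Almost surely, $\pi_t(t)\le k$ is equivalent to $V_t\le G_k$. Since $V_t$ is independent of $G_k$, part (a) gives
$$\mathbb E|G_k-\alpha|=\frac{\mathbb E|B_t-k|}t\ge\frac{\mathbb E|B_t-\alpha t|}{2t}.$$
The inequality follows from the triangle inequality and $|\alpha t-k|\le\mathbb E|B_t-k|$. Take $c_\alpha=\inf_t\mathbb E|B_t-\alpha t|/(2\sqrt t)$. Every term is positive, and the lower limit is positive by the central limit theorem, so $c_\alpha>0$. ∎

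### C.3 Proof of Lemma C.2

We use two textbook facts.

- *Ramsey's theorem* (Ramsey, 1930, Theorem A). If the $t$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $t$-element subsets of one color.
- *The construction of product measure* (Folland, 1999, §§1.4 and 2.5). The measure of a product-measurable set is the infimum of the total measures of its countable covers by measurable rectangles.

Fix a law $\mu$ on $\mathcal Z$ with $\mu^{\mathbb N}\in\mathcal Q$. For each of the finitely many lists $g=(g_1,\dots,g_T)$ of rank rules, let $H_g\subseteq\mathcal Z^m$ be the measurable set of $(z_1,\dots,z_m)$ such that
$$e_t(z_{i_1},\dots,z_{i_t})=g_t(\operatorname{ord}(i_1,\dots,i_t))\qquad\text{for all }t\le T\text{ and all distinct }i_1,\dots,i_t\le m.$$

**Step 1: some $H_g$ has positive measure.** Given any sequence $z_1,z_2,\dots$, color each index set $\{j_1<\dots<j_t\}$ by the rank rule $\pi\mapsto e_t(z_{j_{\pi(1)}},\dots,z_{j_{\pi(t)}})$. Applying Ramsey's theorem for $t=1,\dots,T$ in turn gives an infinite set of indices whose $t$-element subsets all have one color $g_t$, for each $t\le T$. Any $m$ of these indices give a subsequence in $H_g$.

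So $\mathcal Z^{\mathbb N}$ is covered by the countably many events $\{(z_{j_1},\dots,z_{j_m})\in H_g\}$, indexed by $g$ and $j_1<\dots<j_m$. Such an event has probability $\mu^m(H_g)$. Hence $\mu^m(H_g)>0$ for some $g$, which we now fix.

**Step 2: $H_g$ nearly fills a rectangle.** Cover $H_g$ by rectangles $D^{(n)}$ with $(1-1/m)\sum_n\mu^m(D^{(n)})<\mu^m(H_g)$. One of them, say $D=D_1\times\dots\times D_m$, must satisfy $\mu^m(H_g\cap D)>(1-1/m)\mu^m(D)$. In particular $\mu^m(D)>0$, and the conditional laws $\mu_i=\mu(\cdot\mid D_i)$ satisfy
$$(\mu_1\otimes\dots\otimes\mu_m)(H_g)>1-1/m.\tag{7}$$

**Step 3: mix the sides of the rectangle.** Independently for each $t$, draw $V_t$ uniformly, set $I_t=\lceil mV_t\rceil$, and draw $Z_t$ from $\mu_{I_t}$. The law of $Z_t$ is absolutely continuous with respect to $\mu$, so its score has no atoms.

The labels $I_1,\dots,I_t$ are distinct except with probability at most $\binom t2/m$. Condition on values of $V_1,\dots,V_t$ with distinct labels. Then $\operatorname{ord}(I_1,\dots,I_t)=\pi_t$, and $(Z_1,\dots,Z_t)$ is distributed as coordinates $I_1,\dots,I_t$ of a draw from $\mu_1\otimes\dots\otimes\mu_m$. By (7), the conditional probability that $e_t\ne g_t(\pi_t)$ is at most $1/m$. The overall probability is thus at most $\big(1+\binom t2\big)/m\le T^2/m$. ∎

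This completes the proofs of Theorems 2.1 and 2.2.

## Appendix D. Extension to asymmetric constraints

Let $L_t=c_-t^{1-d}$ and $U_t=c_+t^{1-b}$, where $b,d\in[0,1]$, $c_\pm>0$ and $c_-+c_+\ge1$. Let $\mathcal A_{\rm asym}$ consist of the algorithms with $-L_t\le S_t\le U_t$ for all $t$ and all data sequences. Define $\Gamma_{\rm asym}$ by (4), with $U_t$ in place of $w_t$ in the first line and $L_t$ in the second. The following is GBM's Theorem A.3.

**Theorem D.1.** *With $\beta=\min\{b,d\}$,*
$$\inf_{\mathcal C\in\mathcal A_{\rm asym}}R_T(\mathcal C)\asymp T^{\max\{1/2,\beta\}},$$
*and $\Gamma_{\rm asym}\circ\mathcal C^{\rm CP}$ attains this rate.*

### D.1 Proof of Theorem D.1

The lower bound follows from Theorem 2.1, since $\mathcal A_{\rm asym}\subseteq\mathcal A_{\beta,\kappa}$ for $\kappa=\max\{c_-,c_+\}$. Step 1 of Appendix B.2 applies unchanged, because the intervals $[-L_t,U_t]$ contain zero, increase with $t$, and have length at least one. In Step 2 we replace the square by a Huber function.

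Let $m_t$ and $h_t$ be the midpoint and half-length of $J_t=[-L_t,U_t]\cap[-\sqrt T,\sqrt T]$, with $m_0=h_0=0$. Define
$$\phi_t(x)=\max_{|a|\le1}\big\{a(x-m_t)-h_ta^2/2\big\}\ge0.$$
The intervals are nested, so $|m_t-m_{t-1}|\le h_t-h_{t-1}$, and hence $\phi_t\le\phi_{t-1}+h_t-h_{t-1}$.

For $t\ge1$, the derivative $\phi_t'(x)$ is $(x-m_t)/h_t$ clipped to $[-1,1]$. It is $(1/h_t)$-Lipschitz, and it equals $1$ to the right of $J_t$ and $-1$ to the left. In particular, $\phi_t'(x_t)(S_t-x_t)=-\delta_t$.

Apply the Taylor bound $\phi_t(x+u)\le\phi_t(x)+\phi_t'(x)u+1/(2h_t)$, valid for $|u|\le1$, to the two moves $S_{t-1}\to x_t\to S_t$. This gives
$$\delta_t\le\phi_{t-1}(S_{t-1})-\phi_t(S_t)+(h_t-h_{t-1})+\phi_t'(S_{t-1})(e_t^0-\alpha)+\frac1{h_t}.$$
Sum and take expectations as for (6). Since $\phi_0(0)=0$, $h_T\le\sqrt T$ and $2h_t\ge\min\{L_t+U_t,\sqrt T\}$,
$$\mathbb E\,\ell_T(\Gamma_{\rm asym}\circ\mathcal C^0,\mathcal C^0)\le\Delta_T(\mathcal C^0)+3\sqrt T+\sum_{t=1}^T\frac2{L_t+U_t}.$$
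Finally, $L_t+U_t\ge\min\{c_-,c_+\}\,t^{1-\beta}$, and we conclude as in Appendix B.1. ∎

### D.2 Wide constraints

GBM also show that when $b,d<1/2$, truncation adds only a constant to twice the baseline's oracle disagreement. The minimax rate does not require this, but it too has a short proof.

Let $e_t^*$ and $S_t^*$ be the error and deviation of an oracle $\mathcal C^*$, and let $A_t=\{S_t^*\notin[-L_t,U_t]\}$. The difference $x_t-S_t^*$ is an integer. Off $A_t$, a correction moves it one step closer to zero. Therefore
$$|S_t-S_t^*|\le|S_{t-1}-S_{t-1}^*|+|e_t^0-e_t^*|-\delta_t+2\cdot\mathbf 1_{A_t}.$$
Summing and using the triangle inequality gives
$$\mathbb E\,\ell_T(\Gamma_{\rm asym}\circ\mathcal C^0,\mathcal C^*)\le2\,\mathbb E\,\ell_T(\mathcal C^0,\mathcal C^*)+2\sum_{t\ge1}\mathbb P(A_t).$$
The process $S_t^*$ is a martingale with increments bounded by one. Azuma's inequality gives $\mathbb P(A_t)\le e^{-L_t^2/(2t)}+e^{-U_t^2/(2t)}$, which is summable when $b,d<1/2$.
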